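\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cU}{\mathcal{U}}

\title{Which Shapley Values Can a Causal Bayesian Network Produce?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley value is often used to divide the performance of a predictive model among its variables. Ma and Tourani showed by an example that one redundant variable can receive more than the whole Markov boundary of the target, and asked for the general conditions behind this effect. We determine, for every directed acyclic graph, exactly which performance functions and Shapley values arise from faithful distributions and strictly proper metrics. The only constraint is that a Shapley summand is zero under d-separation and positive otherwise. Up to scale and arbitrarily small error, classification accuracy alone produces all of these functions. We also prove that, with $n$ variables and a Markov boundary of size $k$, a redundant variable receives at most $\big(\binom nk-1\big)/(n-k)$ times as much as the whole boundary. This constant is sharp for accuracy, mutual information and linear Gaussian $R^2$. Finally, we list the graphs in which a redundant variable can outrank a boundary member and, when all predictors are causes of the target, the indirect causes that can outrank all direct causes combined.
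\end{abstract}

\noindent\textbf{Keywords:} Shapley Value, Causal Bayesian Networks, Markov Boundary, Variable Importance, Proper Scoring Rules

\section{Introduction}

A predictive model is commonly reported together with a measure of the importance of each variable. A popular choice is the Shapley value~\citep{shapley1953} of the game in which a set of variables is worth the predictive performance it achieves~\citep{covert2020}. These values are then used to select features or to suggest causes. In a faithful causal Bayesian network, both uses point to the Markov boundary of the target, which is the smallest optimal predictor set and contains the direct causes.

\citet{ma2020} showed that Shapley values can disagree with the Markov boundary. In one of their networks a variable outside the boundary outranks each member (their Theorem~8). In another it receives about $1.21$ times as much as all members together (their Theorem~9). They left open the general conditions for this disagreement. \citet{fryer2021} extended the two examples by simulation and added others. \citet{luther2023} used the vanishing of Shapley summands under d-separation to speed up computation. \citet{martin2026} studied the importance that colliders give to suppressor variables, and \citet{zheng2026} replaced the average of the summands by their minimum in order to detect redundancy. When no graph is prescribed, monotone set functions can be encoded as values of information, as in the hardness results of \citet{chen2017}. To our knowledge, neither the set of Shapley values that a given graph allows nor the largest possible disagreement has been determined.

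We address three questions. Which Shapley values are compatible with a given causal graph? By what factor can a redundant variable exceed the Markov boundary? Which graphs allow this to happen? Our main result, Theorem~\ref{exact}, describes all performance functions of a given graph, and Theorem~\ref{fixed} shows that one standard metric suffices to approximate them up to scale. They yield a necessary and sufficient condition, depending only on the graph, for any linear comparison of Shapley values to be possible (Corollary~\ref{cone}). The two phenomena of Ma and Tourani are such comparisons. Theorem~\ref{sharp} gives the optimal factor in their Theorem~9 for every number of variables and every boundary size. Theorems~\ref{classify} and~\ref{dichotomy} give conditions that can be read directly from the graph.

Section~2 fixes the setting. Section~3 treats first the summands, then the Shapley values, and then the Markov boundary. Section~4 collects the conclusions and their limits. The published results used in the proofs are stated in Appendices A and B.

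\section{Notations and Definitions}

Uppercase letters stand for variables and their vertices, and bold letters for sets of them. The predictors form a set $\bV$ of size $n$, the target is $T$, and $G$ is a directed acyclic graph on $\bV\cup\{T\}$. We write $\bS+X$ for $\bS\cup\{X\}$. A path may use edges in either direction unless it is called directed. The Markov boundary $\bM$ consists of the parents of $T$, its children, and the other parents of its children. We call the variables in $\bM$ \emph{members} and those in $\bV-\bM$ \emph{non-members}. Variables have finite ranges, except where Gaussian networks are mentioned.

\begin{definition}
Shapley value. A game is a function $m:2^{\bV}\to\mathbb R$ with $m(\emptyset)=0$. Its summands are the differences $m(\bS+X)-m(\bS)$ with $X\notin\bS$. The Shapley value of $X$ is
\[
\phi_X(m)=\sum_{\bS\subseteq\bV-\{X\}}w_{|\bS|}\,[m(\bS+X)-m(\bS)],
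\qquad w_s=\frac{s!\,(n-1-s)!}{n!}.
\]
\end{definition}

Equivalently, $\phi_X$ is the expected increase of $m$ on the arrival of $X$, when the variables arrive in uniformly random order. In particular $\sum_X\phi_X=m(\bV)$. We write $\phi_{\bM}=\sum_{X\in\bM}\phi_X$.

\begin{definition}
Prediction game. A metric is a continuous convex function $h$ of a probability vector $\pi$ on the range of $T$. It is strictly proper if it is strictly convex. The prediction game of a distribution $p$ and a metric $h$ is
\[
m_{p,h}(\bS)=E\big[h(p(T\mid\bS))\big]-h(p(T)).
\]
\end{definition}

Here $h(\pi)$ is the expected score of the best prediction when $T$ has distribution $\pi$. This is the usual description of proper scoring rules~\citep{gneiting2007}. Strict propriety expresses the assumption of \citet{ma2020} that performance is maximal only at the true conditional distribution. The logarithmic score $\sum_t\pi_t\log\pi_t$, whose game is the mutual information $I(T;\bS)$, is strictly proper. So are the Brier score $\|\pi\|_2^2$ and the spherical score $\|\pi\|_2$. Accuracy, used in their Theorem~9, is the metric $\|\pi\|_\infty$. A \emph{binary metric} is a metric for a two-valued target that is not an affine function. All four examples give binary metrics.

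\begin{definition}
Admissible game. A game $m$ is admissible for $G$ if all its summands are non-negative, and $m(\bS+X)=m(\bS)$ whenever $\bS$ d-separates $X$ from $T$. It is strictly admissible if, in addition, all other summands are positive. The finite set of non-zero admissible games with values in $\{0,1\}$ is denoted by $\cU(G)$.
\end{definition}

Admissibility refers only to the graph. If an admissible $m$ takes the values $0=\theta_0<\dots<\theta_r$, then
\begin{equation}\label{levels}
m=\sum_{j=1}^r(\theta_j-\theta_{j-1})\,\mathbf 1[m\ge\theta_j],
\end{equation}
and each indicator belongs to $\cU(G)$. The admissible games are therefore the non-negative combinations of $\cU(G)$. By Theorem~\ref{moral}, every admissible game satisfies $m(\bS)=m(\bV)$ for $\bS\supseteq\bM$.

\section{Network Structure and the Range of the Shapley Value}

In this section we fix $G$ and let the distribution vary. We first show that admissibility is all that the graph imposes on a prediction game. We then draw the consequences for individual variables and for the Markov boundary.

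\subsection{Shapley Value Summands and d-Separation}

One direction is known~\citep{ma2020,luther2023}. We include the short proof.

\begin{lemma}\label{jensen}
If $p$ is Markov to $G$, then $m_{p,h}$ is admissible. If $p$ is faithful and $h$ is strictly proper, it is strictly admissible.
\end{lemma}

\begin{proof}
We have $p(T\mid\bS)=E[p(T\mid\bS+X)\mid\bS]$, so each summand is non-negative by Jensen's inequality. It is zero if $X\perp T\mid\bS$. For strictly convex $h$ it is zero only in that case.
\end{proof}

The converse rests on the next lemma. Whenever admissibility allows a set $\bW$ to be worth more than a set $\bL$, the network can give $T$ and $\bW$ a common key about which $\bL$ knows nothing. The construction combines the parity distributions of \citet{geiger1988} with key agreement by public messages~\citep{maurer1993}. The restriction of a separator to ancestors is as in \citet{tian1998}.

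\begin{lemma}\label{key}
Suppose $m(\bW)>m(\bL)$ for some admissible $m$, and let $q\ge2$. There is a distribution Markov to $G$, whose variables are functions of independent uniform elements $b,d_1,\dots,d_r$ of $\mathbb Z_q$, and a set $J\subseteq\{1,\dots,r\}$, such that:
\begin{enumerate}
\item[(i)] $T=(b,(d_i)_{i\in J})$;
\item[(ii)] the key $K=b+\sum_{i\in J}d_i$ is a function of the variables in $\bW$;
\item[(iii)] the variables in $\bL$ are functions of $d_1,\dots,d_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bA=An(\bW+T)$ and $\bL'=\bL\cap\bA$. Suppose that $\bL'$ separates $T$ from $\bW-\bL$ in the moral graph of $\bA$. By Theorem~\ref{moral}, every $\bS$ with $\bL'\subseteq\bS\subseteq\bL'\cup\bW$ then d-separates every $X\in\bW-\bS$ from $T$. Adding the elements of $\bW-\bL$ to $\bL'$ one at a time gives
\[
m(\bW)\le m(\bL'\cup\bW)=m(\bL')\le m(\bL),
\]
a contradiction. Hence that moral graph has a path $T=U_0,U_1,\dots,U_r$ that ends in $\bW$ and has no vertex in $\bL$. For each $i\ge1$, the definition of a moral edge gives a vertex $C_i\in\bA$ such that each of $U_{i-1},U_i$ is either $C_i$ or a parent of $C_i$.

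Let $U_i$ draw an independent uniform $b_i\in\mathbb Z_q$, and put $b=b_0$ and $d_i=b_i-b_{i-1}$. Then $b,d_1,\dots,d_r$ are independent and uniform. The value of a vertex $Y$ is the list of all $d_i$ with $C_i\in An(\{Y\})$, together with $b_j$ if $Y=U_j$. The vertex $C_i$ can compute $d_i$ from its parents and its own draw. Every other descendant of $C_i$ can copy $d_i$ from a parent. So the distribution is Markov to $G$.

Let $J=\{i:C_i\in An(\{T\})\}$. This gives (i), and (iii) holds because $\bL$ contains no $U_j$. If $i\notin J$, then $C_i\in An(\bW)$, so a variable in $\bW$ holds $d_i$. Also $U_r\in\bW$ holds $b_r$. Since $K=b_r-\sum_{i\notin J}d_i$, we obtain (ii).
\end{proof}

We will \emph{stack} distributions that are Markov to $G$. This means running them independently, as \emph{layers}, and giving each vertex the tuple of its values. The result is Markov to $G$. Conditional mutual information adds over independent layers, so the result is faithful if one layer is. This is the product construction of \citet{geiger1988}. The way the keys are combined below follows secret sharing for general access structures~\citep{ito1987,benaloh1988}.

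\begin{theorem}\label{exact}
A game is the prediction game of a distribution faithful to $G$ and a strictly proper metric if and only if it is strictly admissible for $G$. Moreover, a single faithful distribution, depending only on $G$ and $T$, produces all these games as the metric varies.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{jensen}. For sufficiency, consider every pair $(\bW,\bL)$ such that $u(\bW)=1$ and $u(\bL)=0$ for some $u\in\cU(G)$. For each pair take a layer from Lemma~\ref{key} with $q=2$, and call its key $K_{\bW,\bL}$. Stack these layers with one faithful layer, which exists by Theorem~\ref{generic}. The resulting distribution $p$ is faithful.

Fix $u\in\cU(G)$. For each $\bW$ with $u(\bW)=1$, the sign
\[
\sigma_{\bW}=\prod_{\bL:\,u(\bL)=0}(-1)^{K_{\bW,\bL}}
\]
is a function of $T$, by (i). Define the metric
\[
h_u(\pi)=\max_{\bW:\,u(\bW)=1}\Big|\sum_t\pi_t\,\sigma_{\bW}(t)\Big|.
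\]
If $u(\bS)=1$, then $\bS$ determines $\sigma_{\bS}$ by (ii), so $h_u(p(T\mid\bS))=1$. If $u(\bS)=0$, take any $\bW$ with $u(\bW)=1$ and flip the bit $b$ of the layer $(\bW,\bS)$. This preserves probabilities, reverses $\sigma_{\bW}$, and by (iii) leaves the variables in $\bS$ unchanged. Thus $E[\sigma_{\bW}\mid\bS]=0$ for all such $\bW$, and $h_u(p(T\mid\bS))=0$. The second case includes $\bS=\emptyset$, so $m_{p,h_u}=u$.

The game $m_{p,h}$ is linear in $h$. By \eqref{levels}, every admissible game therefore equals $m_{p,h}$ for a non-negative combination $h$ of the $h_u$. Now let $m$ be strictly admissible and let $h_0$ be the Brier score. The summands of $m_{p,h_0}$ vanish wherever those of $m$ do, so $m-\varepsilon m_{p,h_0}$ is admissible for small $\varepsilon>0$. Write it as $m_{p,h}$. Then $m=m_{p,h+\varepsilon h_0}$, and $h+\varepsilon h_0$ is strictly convex.
\end{proof}

In Theorem~\ref{exact} the metric is chosen to fit the game. Rankings and ratios of Shapley values do not depend on scale, and for them this freedom is not needed.

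\begin{theorem}\label{fixed}
Fix $1<\alpha\le\infty$ and let $h(\pi)=\|\pi\|_\alpha$; this includes accuracy and the spherical score. Let $m$ be admissible for $G$, with $m(\bV)=1$, and let $\varepsilon>0$. There is a strictly positive distribution $p$ faithful to $G$ such that $m_{p,h}(\bV)>0$ and
\[
\left|\frac{m_{p,h}(\bS)}{m_{p,h}(\bV)}-m(\bS)\right|<\varepsilon
\qquad\text{for all }\bS\subseteq\bV.
\]
\end{theorem}

\begin{proof}
Let $q$ and $N$ be large integers. Stack one layer from Lemma~\ref{key} for every pair with $m(\bW)>m(\bL)$. Let $\Theta$ be the stacked value of the target, and let $D$ list the $d_i$, $i\notin J$, of all layers. Then $\Theta$ is uniform and independent of $D$. Let $\gamma$ be the probability of each value of $\Theta$.

We give the target some further private randomness. It draws $\xi$ uniformly from $(0,1]$. Given $\xi$, it draws independent elements $\rho_{\bL}\in\mathbb Z_q$, one for each $\bL$ with $m(\bL)<1$:
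\[
\rho_{\bL}=0\ \text{ if }\xi\le m(\bL),\qquad
\rho_{\bL}\text{ uniform if }\xi>m(\bL).
\]
Let $\theta(\rho)$ be the value of $\Theta$ that has $b=\rho_{\bL}$ and $d_i=0$, $i\in J$, in every layer $(\bW,\bL)$. The map $\theta$ is injective, because $(\bV,\bL)$ is a layer whenever $m(\bL)<1$. Let $H$ be the event $\Theta=\theta(\rho)$. Redefine the target as $T=(\Theta,\ell)$, where $\ell=0$ on $H$, and otherwise $\ell$ is a fresh uniform draw from $\{1,\dots,N\}$. The children of $T$ continue to read only $\Theta$, so this distribution $p$ is Markov to $G$.

We have $P(H\mid\xi,\rho,D)=\gamma$. Hence conditioning on $H$ does not change the law of $(\xi,\rho,D)$. On $H$, the key of the layer $(\bW,\bL)$ equals $\rho_{\bL}$. Fix $\bS$ and split the sample space into three events.
\begin{itemize}
\item $E_1=H\cap\{\xi\le m(\bS)\}$ has probability $\gamma m(\bS)$. On $E_1$ we have $\rho_{\bL}=0$ if $m(\bL)\ge m(\bS)$. If $m(\bL)<m(\bS)$, then $\rho_{\bL}$ is the key of the layer $(\bS,\bL)$, which $\bS$ determines. So on $E_1$ the target is a function of $\bS$.
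\item $E_2=H\cap\{\xi>m(\bS)\}$ has probability at most $\gamma$, and is empty if $m(\bS)=1$. On $H$, property (iii) shows that the variables in $\bS$ are functions of $D$ and $(\rho_{\bL})_{\bL\ne\bS}$. Given $E_2$, the element $\rho_{\bS}$ is uniform and independent of these. Since $\theta$ is injective, $P(T=t\mid\bS,E_2)\le1/q$ for all $t$.
\item $E_3$ is the complement of $H$. The draw $\ell$ gives $P(T=t\mid\bS,E_3)\le1/N$ for all $t$.
\end{itemize}
For a value $\mathbf s$ of $\bS$, let $\mu_{j,\mathbf s}$ be the vector $\big(P(T=t,\bS=\mathbf s,E_j)\big)_t$. By homogeneity of the norm,
\[
E\big[h(p(T\mid\bS))\big]=\sum_{\mathbf s}\|\mu_{1,\mathbf s}+\mu_{2,\mathbf s}+\mu_{3,\mathbf s}\|_\alpha .
\]
Each $\mu_{1,\mathbf s}$ has at most one non-zero entry, so $\sum_{\mathbf s}\|\mu_{1,\mathbf s}\|_\alpha=\gamma m(\bS)$. Put $\beta=1-1/\alpha>0$ and apply $\|x\|_\alpha\le\|x\|_1^{1-\beta}\|x\|_\infty^{\beta}$ to the other two vectors. As all entries are non-negative,
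\[
\gamma m(\bS)\le E\big[h(p(T\mid\bS))\big]\le\gamma m(\bS)+\gamma q^{-\beta}+N^{-\beta}.
\]
Subtracting the case $\bS=\emptyset$ gives $|m_{p,h}(\bS)/\gamma-m(\bS)|\le q^{-\beta}+N^{-\beta}/\gamma$. The number $\gamma$ does not depend on $N$. Choosing first $q$ and then $N$ large therefore gives the required strict inequalities. They persist when $p$ is replaced by a nearby strictly positive faithful distribution (Appendix~B).
\end{proof}

Thus the signs of the summands are fixed by the graph, while their sizes obey no further constraint that holds for all metrics, or even for accuracy alone up to scale.

\subsection{Shapley Values Compatible with a Given Network}

We can now describe the attainable vectors $\phi=(\phi_X)_{X\in\bV}$. For $u\in\cU(G)$, the number $\phi_X(u)$ is the fraction of orderings in which $X$ is \emph{pivotal}, meaning that its arrival changes $u$ from $0$ to $1$. This is the power index of \citet{shapley1954}.

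\begin{corollary}\label{cone}
The Shapley vectors of distributions faithful to $G$ under strictly proper metrics are exactly
\[
\sum_{u\in\cU(G)}c_u\,\phi(u),\qquad\text{all }c_u>0 .
\]
For any real coefficients $a_X$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\sum_Xa_X\phi_X>0$ for some distribution Markov to $G$ and some metric;
\item[(b)] $\sum_Xa_X\phi_X(u)>0$ for some $u\in\cU(G)$;
\item[(c)] $\sum_Xa_X\phi_X>0$ for some strictly positive distribution faithful to $G$, under accuracy.
\end{enumerate}
In (c), accuracy may be replaced by the spherical score.
\end{corollary}

\begin{proof}
If $m$ is strictly admissible, then $m-\varepsilon\sum_uu$ is admissible for small $\varepsilon>0$. By \eqref{levels}, $m$ is then a combination of all $u$ with positive coefficients. Conversely, a strictly admissible game exists by Lemma~\ref{jensen} and Theorem~\ref{generic}. Applying \eqref{levels} to it shows that each summand not forced to vanish by d-separation is positive for some $u$. So every combination with positive coefficients is strictly admissible. The first claim follows from Theorem~\ref{exact} and the linearity of $\phi$.

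Lemma~\ref{jensen} and \eqref{levels} show that (a) implies (b). Theorem~\ref{fixed}, applied to $u$, shows that (b) implies (c). Finally (c) is a case of (a).
\end{proof}

In particular, a graph allows $\phi_X>\phi_{\bM}$ exactly when, for some $u\in\cU(G)$, the pivot is more often $X$ than a member. This answers the question of \citet{ma2020} for every graph, over their class of metrics. The condition is a finite linear program over admissible games, although one of exponential size.

Many cases can be settled by inspection, and for every binary metric at once. Call a distribution Markov to $G$ a \emph{parity network} if each variable is a tuple of sums modulo $2$ of independent fair bits, and $T$ is a single fair bit. By linear algebra, each $\bS$ then either determines $T$ or is independent of it. Let $u(\bS)$ be $1$ in the first case and $0$ in the second.

\begin{lemma}\label{parity}
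Let $u$ be the game of a parity network on $G$, and let $h$ be a binary metric. There is $\delta>0$ such that $\delta u$ is a limit of games $m_{p,h}$ with $p$ strictly positive and faithful to $G$.
\end{lemma}

\begin{proof}
The prediction game of the parity network is $\delta u$, where $\delta=\frac12h(1,0)+\frac12h(0,1)-h(\frac12,\frac12)$. This is positive because $h$ is convex and not affine. Now perturb the distribution as in Appendix~B.
\end{proof}

\begin{theorem}\label{pair}
Let $X,Y\in\bV$ be distinct.
\begin{enumerate}
\item[(a)] Suppose some path from $T$ to $X$ avoids $Y$. For every binary metric and every $c>0$, some faithful distribution has $\phi_X>c\,\phi_Y$.
\item[(b)] Suppose every path from $T$ to $X$ contains $Y$. If $Y$ is a collider on none of these paths, or if $Y$ has no children, then $\phi_X\le\phi_Y$ in every admissible game.
\end{enumerate}
\end{theorem}

\begin{proof}
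(a) Make the vertices off the path constant, and ignore the edges off the path. Each path vertex with no incoming path edge draws a fair bit. Call these bits $b_0,\dots,b_r$, in order from $T$ to $X$. Every other path vertex is the sum of its parents along the path. Then $T=b_0$, $X=b_r$, and the colliders hold $b_{i-1}+b_i$ for $1\le i\le r$. The colliders are jointly independent of $T$, but determine it together with $X$. So $\phi_X(u)>0=\phi_Y(u)$, and Lemma~\ref{parity} applies.

(b) Collecting terms in the definition of $\phi$, as in \citet{ma2020}, gives
\begin{equation}\label{diff}
\phi_Y-\phi_X=\sum_{\bS\subseteq\bV-\{X,Y\}}(w_{|\bS|}+w_{|\bS|+1})\,[m(\bS+Y)-m(\bS+X)].
\end{equation}
In the first case, $\bS+Y$ d-separates $X$ from $T$, so $m(\bS+X)\le m(\bS+X+Y)=m(\bS+Y)$. In the second, $Y$ is a collider on every path and has no descendant in $\bS$, so $m(\bS+X)=m(\bS)\le m(\bS+Y)$.
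\end{proof}

Theorem~7 of \citet{ma2020} states that $\phi_Y>\phi_X$ whenever $X\perp T\mid Y$ and $Y\not\perp T\mid X$. This needs a stronger hypothesis. Both conditions hold in $Y\to T\to C\leftarrow X$, yet part (a) gives faithful distributions with $\phi_X>\phi_Y$. Their argument uses $X\perp T\mid\bS+Y$ for every $\bS$, and the first case of (b) is that argument with this hypothesis supplied.

The cases between (a) and (b) are covered by Corollary~\ref{cone}, and can depend on counting. Consider $T\to Y\leftarrow A\leftarrow X$, and attach a child $D$ to $Y$. For an admissible game, the brackets in \eqref{diff} at $\emptyset$ and $\{A,D\}$ are non-negative. The bracket at $\{A\}$ is $m(\bV)$, and the one at $\{D\}$ is at least $-m(\bV)$. These two have equal weight, so $\phi_X\le\phi_Y$ always. Now attach a second child $D'$ to $Y$. The parity network with $A=X$ and $D=D'=Y=T+A$ has $\phi_X=3/10$ and $\phi_Y=2/15$.

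\subsection{Shapley Value of the Markov Boundary: Consequences for Prediction and Causation}

We return to the comparison of a non-member with the whole boundary, and first determine how large the disagreement can be.

\begin{theorem}\label{sharp}
Let $|\bM|=k$, with $1\le k<n$. In every admissible game, and hence for every distribution Markov to $G$ and every metric, each non-member $X$ satisfies
\[
\phi_X\le\frac{\binom nk-1}{n-k}\,\phi_{\bM},
\qquad\text{and}\qquad
\phi_{\bM}\ge\frac{m(\bV)}{\binom nk}.
\]
For every $n$ and $k$ there is a graph in which all predictors are ancestors of $T$ and faithful distributions approach both constants, for all non-members simultaneously. This holds for every binary metric, with binary variables. It also holds for $R^2$ in linear Gaussian networks.
\end{theorem}

\begin{proof}
Put $\lambda=\big(\binom nk-1\big)/(n-k)$. Let $\bS$ range over the subsets of $\bV-\bM-\{X\}$, and write $s=|\bS|$. Let $g_a(\bS)$ be the average of $m(\bS\cup\bA)$ over the $a$-element subsets $\bA$ of $\bM$. Then $g_k(\bS)=m(\bV)$. The difference $e_j(\bS)=g_j(\bS)-g_{j-1}(\bS)$ is the average of the $j\binom kj$ summands in which a member joins $\bS$ and $j-1$ other members. In particular it is non-negative. Discarding the summands whose coalition contains $X$ gives
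\[
\phi_{\bM}\ge\sum_{\bS}\sum_{j=1}^ke_j(\bS)\;j\binom kjw_{s+j-1}.
\]
Bounding $m(\bS\cup\bA+X)$ by $m(\bV)$ gives
\[
\phi_X\le\sum_{\bS}\sum_{a=0}^k\binom kaw_{s+a}\,[g_k(\bS)-g_a(\bS)]
=\sum_{\bS}\sum_{j=1}^ke_j(\bS)\sum_{a=0}^{j-1}\binom kaw_{s+a}.
\]
It therefore suffices to prove
\begin{equation}\label{weights}
\frac{\sum_{a=0}^{j-1}\binom kaw_{s+a}}{j\binom kjw_{s+j-1}}\le\lambda .
\end{equation}
The ratio $w_i/w_{i+1}=(n-1-i)/(i+1)$ decreases in $i$. Hence each $w_{s+a}/w_{s+j-1}$ with $a\le j-1$ is largest at $s=0$, and we may assume $s=0$. Let $P_j=\binom kj/\binom nj$, the probability that the first $j$ arrivals are members. Direct calculation gives
\[
j\binom kjw_{j-1}=P_j,\qquad
\binom kaw_a=\frac{P_a}{n-a}=\frac{P_a-P_{a+1}}{n-k}.
\]
The left side of \eqref{weights} is thus $(1/P_j-1)/(n-k)$. This is at most $\lambda$, because $P_j\ge P_k=1/\binom nk$. The first bound follows. Summing it over the non-members gives $m(\bV)-\phi_{\bM}\le\big(\binom nk-1\big)\phi_{\bM}$, which is the second.

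For sharpness, take the graph with edges
\[
X_1\to X_2\to\dots\to X_{n-k}\to A_k,\qquad A_i\to A_k\ \ (i<k),\qquad A_i\to T\ \ (i\le k).
\]
Its boundary is $\bM=\{A_1,\dots,A_k\}$. Let $X_1,A_1,\dots,A_{k-1}$ be independent fair bits, and set, modulo $2$,
\begin{equation}\label{sem}
X_{i+1}=X_i,\qquad A_k=X_{n-k}-\sum_{i<k}A_i,\qquad T=\sum_{i\le k}A_i .
\end{equation}
Every $X_i$ equals $T$, and $A_1,\dots,A_k$ are independent fair bits. So $u(\bS)=0$ exactly when $\bS$ is a proper subset of $\bM$. The pivot is a member exactly when the first $k$ arrivals are the members. Thus $\phi_{\bM}(u)=1/\binom nk$, and the non-members share the remainder equally. Both bounds are equalities for $u$, and Lemma~\ref{parity} applies.

In a linear Gaussian network, $R^2(\bS)=\operatorname{Var}(E[T\mid\bS])/\operatorname{Var}(T)$ is admissible, so the bounds hold there too. For sharpness read \eqref{sem} over the reals, and add independent $\mathcal N(0,\sigma^{-2})$ noise to each equation. Take $X_1\sim\mathcal N(0,1)$ and $A_i\sim\mathcal N(0,\sigma^2)$ for $i<k$, and let $\sigma\to\infty$. Then $T$ is $X_1$ plus vanishing noise, so $R^2(\bS)\to1$ if $\bS$ contains some $X_i$ or all of $\bM$. The set $\bM-\{A_k\}$ is independent of $T$. For $i<k$, the set $\bM-\{A_i\}$ informs on $T$ only through $X_{n-k}-A_i$ plus noise, so its $R^2$ is $O(\sigma^{-2})$. Hence $R^2\to u$. For each $\sigma$ the covariance matrix is non-singular, so $R^2$ is continuous in the parameters. Theorem~\ref{generic} then supplies faithful networks with the same limit.
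\end{proof}

The example in Theorem~9 of \citet{ma2020} has $n=3$ and $k=2$, where the optimal factor is $2$. For $n=20$ and $k=10$ it is $18475.5$. Each of ten indirect causes can thus receive over eighteen thousand times as much as the ten direct causes together, even in linear regression.

We next list the graphs that allow the weaker disagreement, in which a non-member outranks some member. A non-member with no path to $T$ has Shapley value zero, so we assume that at least one has such a path.

\begin{theorem}\label{classify}
Suppose some non-member is joined to $T$ by a path. Call $G$ exceptional if either
\begin{enumerate}
\item[(1)] $|\bM|=1$, or
\item[(2)] $G$ contains $T\to C\leftarrow A$, and no other edge meets $T$ or $C$.
\end{enumerate}
If $G$ is exceptional, then $\phi_X\le\phi_Y$ for all non-members $X$, all members $Y$ and all admissible games. Otherwise there are a non-member $X$ and a member $Y$ such that, for every binary metric and every $c>0$, some faithful distribution has $\phi_X>c\,\phi_Y$.
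\end{theorem}

\begin{proof}
In case (1), every path from $T$ to a non-member passes first through the only member. That member is not a collider on the path, since the next vertex would then also be a member. In case (2), $\bM=\{C,A\}$ and every such path begins with $T\to C\leftarrow A$. Here $C$ has no children and $A$ is not a collider. Theorem~\ref{pair}(b) covers both cases.

By Theorem~\ref{pair}(a), it remains to show that $G$ is exceptional if every path from $T$ to a non-member contains all of $\bM$. Take a shortest such path. It has no chord, so it contains exactly one neighbor $C$ of $T$. All neighbors of $T$ are members, so $C$ is the only one. If $|\bM|\ge2$, then $C$ is a child of $T$ and the other members are parents of $C$. The path contains only one neighbor of $C$ besides $T$, so $\bM=\{C,A\}$ for a parent $A$ of $C$. A third neighbor of $C$ would be a non-member reached by a path avoiding $A$. Hence (2) holds.
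\end{proof}

In particular, the ranking can fail in every connected graph with at least three members and one non-member. Finally, consider the setting of Ma and Tourani's Theorem~9, in which every predictor is a direct or indirect cause of $T$. Here the stronger disagreement has an explicit criterion for each variable.

\begin{theorem}\label{dichotomy}
Suppose every predictor is an ancestor of $T$, so that $\bM$ is the set of direct causes. Let $X$ be a non-member.
\begin{enumerate}
\item[(a)] If a single direct cause $A$ d-separates $X$ from $T$, then $\phi_X\le\phi_A\le\phi_{\bM}$ in every admissible game.
\item[(b)] Otherwise, for every binary metric, some faithful distribution has $\phi_X>\phi_{\bM}$.
\end{enumerate}
\end{theorem}

\begin{proof}
All vertices are ancestors of $T$. By Theorem~\ref{moral}, d-separation from $T$ is therefore the same as separation in the moral graph of $G$.

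(a) Every set $\bS+A$ not containing $X$ separates $X$ from $T$. Hence $m(\bS+X)\le m(\bS+X+A)=m(\bS+A)$, and \eqref{diff} applies.

(b) Follow a directed path from $X$ to $T$ up to its first member $A$, and call this part $P_1$. Let $\bQ$ be the set of non-members that have a directed path to $A$ containing no other member. Then $X\in\bQ$. Suppose that all parents of vertices in $\bQ+A$ lie in $\bQ$, and all children of vertices in $\bQ$ lie in $\bQ+A$. Then every moral edge leaving $\bQ$ ends at $A$, so $A$ separates $X$ from $T$, contrary to assumption. One of two cases must therefore occur.
\begin{itemize}
\item A vertex of $\bQ+A$ has a parent $Z\notin\bQ$. By the definition of $\bQ$ and acyclicity, $Z$ is a member other than $A$. Put $B=Z$, and let $P_3$ be the one-vertex path at $Z$.
\item A vertex $Z\in\bQ$ has a child $Z'\notin\bQ+A$. Since $Z$ is a non-member, $Z'\ne T$. Follow a directed path from $Z'$ to $T$ up to its first member $B$, and let $P_3$ be $Z\to Z'\to\dots\to B$. No vertex of $P_3$ after $Z$ lies in $\bQ+A$, since otherwise $Z'$ would. In particular $B\ne A$.
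\end{itemize}
In both cases $Z\ne A$, and there is a directed path $P_2$ from $Z$ to $A$ whose vertices after $Z$ lie in $\bQ+A$. The path $P_3$ meets $P_1\cup P_2$ only in $Z$. The only members on the three paths are $A$ and $B$.

Let $Y$ be the first vertex of $P_2$ that lies on $P_1$. We build a parity network in which $X$ draws a fair bit $b$ and $Z$ draws an independent fair bit $c$. The vertices of $P_1$ before $Y$ hold $b$. The vertices of $P_2$ before $Y$, and those of $P_3$ after $Z$, hold $c$. The vertex $Y$ holds $(b,c)$ if $Y\in\{X,Z\}$, and $b+c$ otherwise. The vertices of $P_1$ after $Y$ hold $b+c$. All other predictors are constant. Since $A\notin\{X,Z\}$, we have $A=b+c$ and $B=c$. Set $T=A+B=b$.

Let $\mathbf D$ be the set of predictors holding $b$ or $(b,c)$. Let $\mathbf E$ and $\mathbf F$ be the sets of those holding only $b+c$ and only $c$, respectively. Call their sizes $x,y,z$. Then $X\in\mathbf D$, $A\in\mathbf E$ and $B\in\mathbf F$. A set determines $T$ exactly when it meets $\mathbf D$, or meets both $\mathbf E$ and $\mathbf F$. So $X$ is pivotal when it arrives first in $\mathbf D\cup\mathbf E$ or first in $\mathbf D\cup\mathbf F$. The member $A$ is pivotal when it arrives first in $\mathbf D\cup\mathbf E$ but not first in $\mathbf D\cup\mathbf E\cup\mathbf F$, and symmetrically for $B$. Therefore
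\[
\phi_X(u)=\frac1{x+y}+\frac1{x+z}-\frac1{x+y+z},\qquad
\phi_{\bM}(u)=\frac1{x+y}+\frac1{x+z}-\frac2{x+y+z}.
\]
The difference is positive, and Lemma~\ref{parity} completes the proof.
\end{proof}

For feature selection, Theorem~\ref{classify} shows that the structure of a network guarantees a correct ranking only in very special cases. For causal interpretation, Theorem~\ref{dichotomy} shows that there is no intermediate case among causes. Either one direct cause always receives at least as much as $X$, or $X$ can receive more than all direct causes together.

\section{Discussion and Conclusion}

We have extended the examples of \citet{ma2020} to a description of the Shapley values of every causal graph. The main points are these:
\begin{itemize}
\item The prediction games of faithful distributions and strictly proper metrics are exactly the games whose summands have the signs prescribed by d-separation.
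\item Whether a graph allows a linear comparison of Shapley values is decided by finitely many $0$--$1$ games. The answer is the same for accuracy as for all metrics together.
\item The Markov boundary receives at least a fraction $1/\binom nk$ of the total, and a non-member receives at most $\big(\binom nk-1\big)/(n-k)$ times the boundary's share. Both constants are optimal.
\item Apart from two exceptional structures, some non-member can outrank a member as soon as one is connected to the target.
\end{itemize}

These results concern population performance of optimal predictors, and they describe what is possible, not what is frequent. The distributions in Theorems~\ref{exact} and~\ref{fixed} have large ranges, and the total gain in Theorem~\ref{fixed} may be very small. The constructions in Theorems~\ref{pair}--\ref{dichotomy} have neither drawback. A fixed metric can also impose constraints beyond admissibility. For example, in $A\to T\leftarrow B$ mutual information satisfies $m(\{A\})+m(\{B\})\le m(\{A,B\})$. Two questions remain open here. Which games does a given graph allow under the logarithmic score alone, or under $R^2$ alone? How hard is it to decide condition (b) of Corollary~\ref{cone} for a general graph?

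\appendix

\section*{Appendix A: Bayesian Networks and d-Separation}

A distribution is \emph{Markov} to $G$ if it is the product of the conditional distributions of the vertices given their parents. This holds whenever each variable is a function of its parents and of its own independent randomness. We write $An(\bS)$ for the set of vertices with a directed path to $\bS$, including $\bS$ itself.

An inner vertex of a path is a \emph{collider} if both adjacent path edges point into it. A set $\bS$ \emph{d-separates} two vertices outside it if every path between them has a non-collider in $\bS$ or a collider outside $An(\bS)$. Two sets are d-separated if all pairs from them are. In a Markov distribution, d-separation implies conditional independence. The distribution is \emph{faithful} if the converse also holds~\citep{spirtes2000}.

Let $\bA=An(\bA)$. The \emph{moral graph} of $\bA$ is the undirected graph on $\bA$ that joins two vertices if they are adjacent in $G$ or have a common child in $\bA$.

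\begin{theorem}[\citealp{lauritzen1990}]\label{moral}
A set $\bS$ d-separates $X$ from $T$ if and only if it separates them in the moral graph of $An(\bS\cup\{X,T\})$.
\end{theorem}

The moral graph grows with $\bA$. Separation in the moral graph of any $\bA=An(\bA)$ containing $\bS\cup\{X,T\}$ therefore implies d-separation. The neighbors of $T$ in the moral graph of $G$ form $\bM$, so a superset of $\bM$ d-separates $T$ from every remaining predictor.

\section*{Appendix B: Density of Faithful Distributions}

\begin{theorem}[\citealp{meek1995,spirtes2000}]\label{generic}
Fix $G$ and a finite range with at least two values for each vertex. The conditional probability tables whose distribution is not faithful to $G$ form a set of Lebesgue measure zero. The same holds for the coefficients and noise variances of linear Gaussian networks on $G$.
\end{theorem}

Consequently every finite-valued distribution Markov to $G$ is a limit of strictly positive faithful distributions with the same ranges. Here a constant variable is regarded as binary. The game $m_{p,h}$ is continuous in $p$, because $h$ is continuous and bounded and
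\[
E\big[h(p(T\mid\bS))\big]=\sum_{\mathbf s:\,p(\mathbf s)>0}p(\mathbf s)\,h(p(T\mid\mathbf s)).
\]
Any finite system of strict inequalities between continuous functions of the game is therefore preserved by a sufficiently small perturbation.

\end{document}
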